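# Re-parsing as a Resource for Agent Memory: The Transition Rule Decides Whether Keeping the Log Saves Parser Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

How often must an unreliable parser read each line of a log before the resulting state can be trusted? We answer this, up to constant factors, for every non-constant finite-state rule with a null event that changes nothing. We assume that parser calls are informative, err independently and may drop a line. A filter sees $T$ lines, may retain $b$ of them for re-parsing, and must answer at the end with error at most $\varepsilon\le\frac14$ on every history. The optimal expected number of calls per event depends on the monoid of the rule. It is $\Theta(\log\frac1\varepsilon)$ if the monoid lies in the variety DA, $\Theta(\log\frac{T}{(b+1)\varepsilon})$ if it is aperiodic and outside DA, and $\Theta(\log\frac T\varepsilon)$ otherwise. The proof includes an algorithm that decides any star-free language with linearly many noisy queries. For the access process of Guo and Guo, with bounded leases, we obtain an error and a cost per event that do not grow with the horizon, without retaining any line. This becomes impossible if the change window is checked when a grant is issued instead of when it is used.

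## 1 Introduction

One way to build an agent memory is to let a language model parse each log line into a typed event and let code apply the events to a state. Guo and Guo [1] study this design for access control, at one parser call per event. They show that some parse errors wear off, while misread ranks accumulate as the log grows. As a remedy they suggest returning to the lines of a key at query time. That requires keeping the raw lines, which the filter was meant to avoid.

We determine how far this design can be improved by calling the parser again, and when raw lines have to be kept for it. Throughout, repeated calls on a line have independent errors.

**The access process needs no archive.** A filter can verify each line on arrival, asking for more evidence the longer it has been since it last accepted the same event. This keeps the error of the access process below $\varepsilon$ at each time, with $O(\log\frac1\varepsilon)$ expected calls per event (Theorem 7). The calls must be spread unevenly. If no parse rules out the lower of two ranks, a fixed cap on the calls per line drives the worst-case error of every filter to one half (Proposition 8).

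**One algebraic condition marks the limit.** The same verification works for every rule whose monoid is in DA. For every other rule with a null event, a parser that can drop lines must be called $\Omega(\log\frac{T}{b+1})$ times per event, even if the filter has unlimited working memory (Theorem 10). When the only errors are drops and $b=T^{o(1)}$, we also find the leading constant (Corollary 11).

**An archive helps one class of rules.** If the rule is aperiodic, meaning that it does no modular counting, the whole log can be evaluated with $O(T)$ calls at constant error (Theorem 12). This makes the lower bound tight for every $b$. If the rule does count, even a complete archive leaves the order of the cost unchanged.

**Contributions.**

1. Matching bounds in $T$, $b$ and $\varepsilon$ for every non-constant finite rule with a null event, under the parser model of Definition 2 (Theorem 4).
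2. A verification scheme whose error and cost do not depend on the horizon, for rules in DA and for the access process with bounded leases (Section 2.2).
3. A lower bound that trades retained lines against parser calls (Section 2.3).
4. A linear bound on the noisy query complexity of every star-free language, with or without a null letter (Section 2.4).

## 2 Theory: verification, retention and the cost of parsing

We first state the classification. Sections 2.2 to 2.4 prove its three main parts, and Section 2.5 assembles them. Two lower bounds of a classical kind are proved in Appendix A.

### 2.1 Model

**Definition 1 (Rule).** Let $\Sigma$ be a finite set of events containing a null event $\varnothing$. A *rule* is a finite family of queries $f_q:\Sigma^*\to\{0,1\}$, computed by a finite automaton, such that inserting or deleting $\varnothing$ changes no answer. Identify words $x,x'$ if $f_q(uxv)=f_q(ux'v)$ for all $u,v,q$. The classes $[x]$ form a finite monoid $M$, with $[\varnothing]=1$. We call $[x]$ the *value* of $x$.

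The monoid is *aperiodic* if $s^{n+1}=s^n$ for all $s\in M$ and all large $n$. It is *in DA* if
$$[w\,y\,w]=[w]\quad\text{whenever $[w]$ is idempotent and $y$ uses only letters of $w$.}\tag{1}$$
This is one of the standard equivalent definitions [11]. Monoids in DA are aperiodic.

**Definition 2 (Parser).** A *call* on a line with event $a$ returns a sample from a law $W(\cdot\mid a)$ on $\Sigma$, independently of all other calls. We use two conditions.

- **(P1)** The laws $W(\cdot\mid a)$ are pairwise distinct.
- **(P2)** For some $\delta\in(0,1)$, $W(\cdot\mid a)\ge\delta\,W(\cdot\mid\varnothing)$ for all $a$.

Condition (P2) holds if all entries of $W$ are positive. It also holds if null lines are parsed correctly and every event is sometimes parsed as null. The *drop parser* $D_\delta$ returns the true event with probability $1-\delta$ and $\varnothing$ otherwise.

**Definition 3 (Filter with an archive).** At step $t=1,\dots,T$ a line with event $x_t$ arrives. The filter may adaptively call the parser on this line and on the lines it has retained. It then keeps at most $b$ lines, and the others can never be parsed again. It knows $T$ and $W$, may be randomized, and has unlimited memory for parser outputs. After step $T$ it answers the queries.

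Its cost is the largest expected number of calls over histories in $\Sigma^T$, divided by $T$. Let $c(T,b,\varepsilon)$ be the infimum of the cost over filters that err with probability at most $\varepsilon$ on each history and each query.

**Theorem 4 (Three classes of rules).** *Fix a rule with a non-constant query and a parser satisfying (P1) and (P2). For all sufficiently large $T$, all $0\le b<T$ and all $0<\varepsilon\le\frac14$,*
$$c(T,b,\varepsilon)=\begin{cases}\Theta\big(\log\frac1\varepsilon\big)&\text{if $M$ is in DA,}\\[3pt] \Theta\big(\log\frac{T}{(b+1)\varepsilon}\big)&\text{if $M$ is aperiodic and not in DA,}\\[3pt] \Theta\big(\log\frac T\varepsilon\big)&\text{if $M$ is not aperiodic.}\end{cases}$$
*The constants and the threshold on $T$ depend only on the rule and the parser.*

The upper bounds use only (P1). Under (P1), a constant number of calls identifies the event of a line with probability at least $\frac9{10}$. We call such a batch a *read* and count reads in the upper bounds. We will use the gambler's ruin estimates in the following form.

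> **(R)** Suppose a walk has i.i.d. steps $\pm1$ that take a favoured direction with probability at least $\frac9{10}$. It ever gets $h$ units in the other direction with probability at most $9^{-h}$. It first gets $h$ units in the favoured direction after at most $\frac54h$ steps in expectation.

The lower bounds of Theorem 4 use only (P2), and it suffices to prove them for $D_\delta$. Indeed, one call to $D_\delta$ simulates one call to $W$. On output $\varnothing$, sample from $W(\cdot\mid\varnothing)$. On output $a\ne\varnothing$, sample from $(W(\cdot\mid a)-\delta W(\cdot\mid\varnothing))/(1-\delta)$.

### 2.2 Verifying a line by the age of its event

**Definition 5 (Age filter).** Fix $\eta\in(0,\frac19]$. The *age* $g_a(t)$ of an event $a$ is $t$ minus the last earlier step at which $a$ was accepted, or $t$ if there is none. Put
$$h_a(t)=\big\lceil\log_9\big(g_a(t)^2/\eta\big)\big\rceil .$$
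At step $t$, read the new line repeatedly. The *score* of $a$ is the number of these reads that returned $a$, minus the number that did not. Accept as $\hat x_t$ the first $a$ whose score reaches $h_a(t)$. Apply the exact rule to $\hat x_t$ and discard the line.

At most one score is positive, so there are no ties. The filter does not use $T$. Between steps it stores the state and one time stamp per element of $\Sigma$.

**Lemma 6.** *On every history the following hold.*

*(a) For each $t$, $\mathbb P(\hat x_t\ne x_t)\le\eta$.*

*(b) If $a$ does not occur in a given interval of the log, it is accepted somewhere in that interval with probability at most $2\eta$.*

*(c) The first $T$ steps take at most $\frac32T\log_9(9|\Sigma|^2/\eta)$ reads in expectation.*

*Proof.* Condition on the steps before $t$. The score of $x_t$ is a walk favouring $+1$, and every other score is a walk favouring $-1$.

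(a) Two different scores sum to at most zero. If a wrong event is accepted, the score of $x_t$ has therefore fallen to $-\lceil\log_9(1/\eta)\rceil$ or lower. By (R) this has conditional probability at most $\eta$.

(b) Suppose $a$ has not been accepted on the first $j-1$ lines of the interval. Its age on the $j$th line is then at least $j$, so by (R) it is accepted there with probability at most $\eta/j^2$. Sum over $j$.

(c) By (R), step $t$ takes at most $\frac54h_{x_t}(t)$ reads in conditional expectation. The conditional form of (a) gives $\mathbb E\,h_{x_t}(t)\le\frac98\,\mathbb E\,h_{\hat x_t}(t)$. The ages of one event at its acceptances sum to at most $T$, so $\sum_{t\le T}g_{\hat x_t}(t)\le|\Sigma|T$. By concavity of the logarithm,
$$\sum_{t\le T}h_{\hat x_t}(t)\le T\big(1+\log_9(|\Sigma|^2/\eta)\big).$$
Finally, $\frac54\cdot\frac98<\frac32$. ∎

We recall the access process of [1, Definition 1]. A direct event on a key carries a decision, a rank in $\{1,\dots,L\}$ and a lease $\lambda\in\{0,\dots,\Lambda,\infty\}$. Withdrawals have $\lambda=\infty$. An event at time $t$ is applied if its rank is at least that of the key's record, and it then writes a record valid through $t+\lambda$. Absent and expired records have rank zero.

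Other events add or remove memberships, open or close windows, or create permanent group grants and window requirements. An answer depends on these components and on whether the queried key holds a valid grant. With finite leases a null line lets time pass, so this process falls outside Definition 1 and we treat it directly.

**Theorem 7 (A cost that does not grow with the horizon).** *Assume (P1) and let $\varepsilon\le\frac14$. In both cases below, the age filter with a suitable $\eta$ answers all queries correctly at any given time with probability at least $1-\varepsilon$, on every history.*

*(a) For a rule in DA it uses $O(\log\frac1\varepsilon)$ expected reads per event.*

*(b) For the access process with lease bound $\Lambda<\infty$ it uses at most $\frac32\log_9(27|\Sigma|^3/\varepsilon)$ expected reads per event.*

*Proof.* (a) We use a theorem of Schützenberger [10, 11]. If $M$ is in DA, each set $\{x:[x]=s\}$ is a finite union of languages
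$$A_0^*a_1A_1^*\cdots a_kA_k^*,\qquad A_i\subseteq\Sigma,\ a_i\in\Sigma .$$
Fix such unions, and let $k_0$ bound their values of $k$. Factor the true prefix according to one of the languages for its value.

The accepted prefix lies in the same language if the $k$ marked lines are accepted correctly and, for each $i$, no letter outside $A_i$ is accepted in the $i$th stretch. By Lemma 6 this fails with probability at most $k\eta+2(k+1)|\Sigma|\eta$. Take $\eta=\varepsilon/(3(k_0+1)|\Sigma|)$.

(b) Take $\eta=\varepsilon/(3|\Sigma|)$ and fix $t\ge1$. By Lemma 6, with probability at least $1-\varepsilon$ every event has the same last occurrence, or none, in the true and accepted prefixes. We show that these last occurrences determine the answers. This is clear for memberships, windows, group grants and window requirements.

For a key, call a pair $(s,\ell)$ with $s<t$ *valid* if both of the following hold:

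- the record after time $s$ is absent or has deadline at most $s$;
- all events on the key in $(s,t]$ have rank at most $\ell$.

The pair $(0,L)$ is valid. Given a valid $(s,\ell)$ with $\ell\ge1$, consider the key's last event of rank $\ell$. If there is none after $s$, then $(s,\ell-1)$ is valid. Otherwise this event is applied, and it blocks all later events on the key through its deadline $u$. If $u\ge t$, it is the current record. If $u<t$, then $(u,\ell-1)$ is valid.

If this descent reaches $\ell=0$, the current record is absent or expired. The descent used only last occurrences, which proves the claim. Lemma 6(c) gives the cost. ∎

Guo and Guo show that rank errors accumulate for the filter that trusts each parse. The next proposition extends this to every filter with a fixed cap on the calls per line, including Bayes filters.

**Proposition 8 (A cap per line fails).** *In the access process with $L\ge2$, let $a$ and $a'$ be the withdrawals of rank $1$ and rank $L$ on one key. Suppose $\chi=\chi^2\big(W(\cdot\mid a')\,\|\,W(\cdot\mid a)\big)$ is finite. For $T\ge2$ and any $b$, a filter that makes at most $k$ calls on each line has worst-case error at least*
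$$\frac12-\frac14\sqrt{\frac{(1+\chi)^k-1}{T-1}} .$$

*Proof.* The history $a^{T-1}$ followed by a rank-one grant is approved. Replacing a uniformly random $a$ by $a'$ makes it denied. Give the filter $k$ parses of every line. Under the first law, the likelihood ratio of the second is the mean of $T-1$ independent variables of mean $1$ and variance $(1+\chi)^k-1$. The total variation distance is at most half the standard deviation of this mean. The average error is at least $\frac12(1-\mathrm{TV})$. ∎

### 2.3 One missing line among many

Outside DA there is a pattern that can recur indefinitely and in which a single omission changes the answer.

**Lemma 9.** *If $M$ is not in DA, there are words $p,p'$, an event $a\ne\varnothing$ and elements $e\ne e'$ such that*
$$[pap']=e,\qquad[pp']=e',\qquad ee=e,\qquad ee'=e'e=e'.$$

*Proof.* Take $w,y$ violating (1), and put $e=[w]$. The word $y$ is a subsequence of $w^{|y|}$. Pass from $w\,w^{|y|}\,w$ to $wyw$ by deleting letters of the middle part one at a time. The value starts at $e$ and ends elsewhere. The first deletion that changes it gives $p,a,p'$ and $e'$. All these words begin and end with $w$, so $ee'=e'e=e'$. ∎

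**Theorem 10 (Retained lines against calls).** *Suppose $M$ is not in DA and the parser satisfies (P2). There is a constant $C$, depending only on the rule, with the following property. Let $\varepsilon\in(0,\frac12)$ and $\rho\in(0,1-2\varepsilon)$. Let $m>b$ be an integer with $N=\lfloor(T-C)/(m+C)\rfloor\ge1$. Then*
$$c(T,b,\varepsilon)\ \ge\ (1-\rho)(1-2\varepsilon-\rho)\,\frac{N(m-b)}{T}\cdot\frac{\ln\big(\rho^3(1-b/m)N/\varepsilon\big)}{\ln(1/\delta)} .\tag{2}$$

*Proof.* We work with $D_\delta$. Take the objects of Lemma 9, and take $u,v,q$ such that $f_q(u\,\cdot\,v)$ separates the values $e$ and $e'$. Put $C=|u|+|v|+|p|+|p'|+1$.

*The histories.* A *block* consists of $p$, a *zone* of $m$ lines, one *spare* line, and $p'$. A history consists of $u$, then $N$ blocks, then $v$, then null padding.

Under the law $P_0$ the blocks are independent. With probability $\rho$ the event $a$ is on a uniformly random line of the zone, and otherwise it is on the spare line. The remaining zone and spare lines are null. The law $P_j$ is the same, except that the zone and spare line of block $j$ are entirely null.

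The blocks have product $e$ under $P_0$ and $e'$ under $P_j$. Let $A$ be the event that the filter gives the answer belonging to $e'$. Then $P_0(A)\le\varepsilon$ and $P_j(A)\ge1-\varepsilon$.

*Free information.* Reveal every line outside the zones when it arrives. At the end of each zone, reveal those of its lines that the filter has retained. Calls on revealed lines can be simulated from the filter's random seed, and we do not count them. The *transcript* consists of the seed, the revealed events and the results of counted calls.

Let $\mathcal F_{j-1}$ be the transcript up to the start of zone $j$. It determines what the filter does in this zone if every counted call returns $\varnothing$. In that run, let $k_{ji}$ be the number of calls on line $i$ of the zone, let $K_j=\sum_ik_{ji}$, and let $S_j$ be the set of zone lines retained at its end. The run takes place whenever $a$ is on the spare line. Hence
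$$\mathbb E_0[\text{calls}]\ge(1-\rho)\sum_j\mathbb E_0K_j .\tag{3}$$

Let $B_j$ be the event that block $j$ looks empty: its counted calls return $\varnothing$, and its revealed zone lines and spare line are null. Jensen's inequality on $m-b$ indices outside $S_j$ gives
$$\mu_j:=P_0(B_j\mid\mathcal F_{j-1})=\frac\rho m\sum_{i\notin S_j}\delta^{k_{ji}}\ \ge\ \rho\Big(1-\frac bm\Big)\delta^{K_j/(m-b)} .\tag{4}$$

*Change of measure.* The laws $P_0$ and $P_j$ agree on $\mathcal F_{j-1}$. Under $P_j$, block $j$ always looks empty. Afterwards each of its lines is either revealed or lost, so it affects the future only through the transcript. On transcripts we therefore have
$$\frac{dP_j}{dP_0}=\frac{\mathbf 1_{B_j}}{\mu_j}.$$

Put $\theta=\varepsilon/(\rho^2N)$ and $G_j=\{\mu_j\ge\theta\}\in\mathcal F_{j-1}$. Define
$$Z=\frac1N\sum_j\mathbf 1_{G_j}\Big(\frac{\mathbf 1_{B_j}}{\mu_j}-1\Big).$$
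Under $P_0$ the summands are martingale differences with second moment at most $1/\theta$. Thus $\mathbb E_0Z^2\le1/(N\theta)=\rho^2/\varepsilon$. Using $P_j(G_j)=P_0(G_j)$ and the Cauchy–Schwarz inequality,
$$\frac1N\sum_jP_0(G_j)-\varepsilon\ \le\ \frac1N\sum_jP_j(A\cap G_j)\ \le\ P_0(A)+\mathbb E_0[\mathbf 1_AZ]\ \le\ \varepsilon+\rho .$$
So under $P_0$ the expected number of blocks with $\mu_j<\theta$ is at least $(1-2\varepsilon-\rho)N$. By (4), each such block has
$$K_j\ge(m-b)\,\frac{\ln\big(\rho^3(1-b/m)N/\varepsilon\big)}{\ln(1/\delta)} .$$
If the logarithm in the numerator is positive, substitution in (3) gives (2). Otherwise (2) is trivial. ∎

**Corollary 11 (The leading constant).** *For a rule outside DA, the drop parser $D_\delta$, fixed $\varepsilon\in(0,\frac12)$ and $b+1=T^{o(1)}$,*
$$c(T,b,\varepsilon)=(1-2\varepsilon+o(1))\,\frac{\ln T}{\ln(1/\delta)} .$$

*Proof.* For the lower bound, put $m=(b+1)\lceil\ln T\rceil$ and $\rho=1/\ln T$ in (2).

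For the upper bound, with probability $2\varepsilon(1-1/\ln T)$ make no calls and answer by a fair coin. Otherwise call every line $\lceil\ln(T\ln T/\varepsilon)/\ln(1/\delta)\rceil$ times, and keep a non-null output if there is one. In the second case the chance of missing any event is at most $\varepsilon/\ln T$, so the total error is at most $\varepsilon$. ∎

In this regime, apart from guessing on some runs, no strategy improves to first order on parsing every line equally often.

### 2.4 What an archive buys

**Theorem 12 (Linear evaluation of aperiodic products).** *Assume (P1), and let $x\mapsto[x]$ be a morphism from $\Sigma^*$ to a fixed finite aperiodic monoid $M$. If all $n$ lines of $x$ are available, then $[x]$ can be computed with error at most $\varepsilon\le\frac14$ using $O(n\log\frac1\varepsilon)$ reads.*

No null event is needed here. The star-free languages are those recognized by finite aperiodic monoids [9], so each has noisy query complexity $O(n)$.

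The proof is an induction on ideals, that is, sets $I\subseteq M$ with $MIM\subseteq I$. To *evaluate an interval $P$ modulo $I$* is to return $[P]$ if $[P]\notin I$, and to report membership in $I$ otherwise. Call $I$ *easy* if this can always be done with $O(|P|)$ reads and error at most $\frac14$. Majority voting then gives error $\eta\le\frac14$ with $O(|P|\log\frac1\eta)$ reads. We must show that the empty ideal is easy.

We begin with a weighted form of the noisy OR algorithm of [2].

**Lemma 13.** *Let bits $z_i$ have positive weights $\lambda_i$ with finite sum $w$. Suppose $z_i$ can be tested independently, any number of times, with error at most $\frac1{10}$ and cost $O(\lambda_i)$. Then for $\eta\le\frac14$ the OR of these finitely many bits can be computed with error at most $\eta$ and expected cost $O(w\log\frac1\eta)$.*

*Proof.* Treat the bits in order. For bit $i$, run a walk that moves up on a positive test and down on a negative one. Reject the bit at $-\lceil\log_9(1/\eta)\rceil$. Stop and output $1$ at $\lceil\log_9(w/(\lambda_i\eta))\rceil$. Output $0$ if every bit is rejected.

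By (R), if all bits are zero the error is at most $\sum_i\eta\lambda_i/w=\eta$. A bit equal to one is rejected with probability at most $\eta$.

A zero bit has expected cost $O(\lambda_i\log\frac1\eta)$. A bit equal to one has expected cost $O(\lambda_i\log\frac{w}{\lambda_i\eta})=O(w\log\frac1\eta)$. The $j$th such bit is reached with probability at most $\eta^{j-1}$. Summing gives the bound. ∎

If $st=1$ in $M$, then for large $k$ we have $1=s^kt^k=s^{k+1}t^k=s$, and so $t=1$ as well. Hence $M\setminus\{1\}$ is an ideal, and a product lies in it exactly when some factor does. Lemma 13 with unit weights decides this with error $\frac18$ and linear expected cost. Stopping at eight times that cost shows that $M\setminus\{1\}$ is easy.

Now fix a nonempty easy ideal $I\subseteq M\setminus\{1\}$. Call an interval *heavy* if its value is in $I$, and *light* otherwise. The empty interval is light, and subintervals of light intervals are light. Let $\operatorname{pre}(P)$ be the shortest heavy prefix of $P$, or $P$ itself if $P$ is light. Define $\operatorname{suf}(P)$ in the same way with suffixes.

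**Lemma 14.** *The values $[\operatorname{pre}(P)]$ and $[\operatorname{suf}(P)]$ can each be computed with error at most $\eta\le\frac14$ using $O(|P|\log\frac1\eta)$ reads.*

*Proof.* Let $P$ be nonempty. Maintain a light prefix $Q$ of known value, followed by an interval $R$ that contains the last line of $\operatorname{pre}(P)$. Start with $Q$ empty and $R=P$.

While $|R|>1$, halve $R$ as $R_1R_2$ and evaluate $R_1$ modulo $I$. Together with $[Q]$, this tells whether $QR_1$ is heavy. If it is, replace $R$ by $R_1$. If not, replace $Q$ by $QR_1$, whose value is now known, and replace $R$ by $R_2$. In a final round, identify the single line of $R$ by majority and output $[Q][R]$.

Allow error $\eta2^{-i}$ in round $i\ge1$. That round costs $O\big(|P|2^{-i}(i+\log\frac1\eta)\big)$ reads, and the errors and costs sum as required. Suffixes are symmetric. ∎

Choose $s_0\in I$ with $Ms_0M$ maximal under inclusion. Put
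$$J=\{s:MsM=Ms_0M\},\qquad I'=I\setminus J .$$
By maximality, $I'$ is an ideal. We use two standard facts about finite monoids [12].

- If $s$ and $st$ lie in $J$, then $stM=sM$. If $s$ and $ts$ lie in $J$, then $Mts=Ms$.
- In an aperiodic monoid, an element $s$ is determined by the pair $(sM,Ms)$.

The *interior* of an interval is what remains after removing its first and last lines.

**Lemma 15.** *(a) If $[x]\in J$, then $[x]$ is determined by $[\operatorname{pre}(x)]$ and $[\operatorname{suf}(x)]$.*

*(b) If $[x]\in I'$, then $x$ contains an interval $z$ with $[z]\in I'$ and light interior.*

*Proof.* (a) Both values lie in $I$. Neither lies in $I'$, since $[x]$ does not. So both lie in $J$, which gives $[x]M=[\operatorname{pre}(x)]M$ and $M[x]=M[\operatorname{suf}(x)]$.

(b) Take a shortest interval $z$ with $[z]\in I'$. If $|z|\le2$, its interior is empty. Otherwise write $z=aya'$ and suppose $y$ is heavy. By minimality, $[y]$, $[ay]$ and $[ya']$ all lie in $J$. Then $[y]=s[ay]$ for some $s$, and so $[ya']=s[z]\in I'$. This is a contradiction. ∎

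It remains to find $z$ without knowing its length. Trying every scale everywhere would cost a factor $\log n$. The next lemma proposes positions and scales of linear total size. A *cut* is a boundary between two consecutive lines or an end of $x$. It is *inside* $z$ if it separates two lines of $z$.

**Lemma 16 (Finding the scale).** *With $O(n)$ expected reads one can produce a random family $\mathcal P$ of intervals of $x$, of expected total length $O(n)$, with the following property. Let $z$ be any fixed heavy interval with light interior and $|z|\ge6$. With probability at least $\frac{15}{16}$, some $P\in\mathcal P$ has an end inside $z$ and satisfies $|P|\ge|z|/12$.*

*Proof.* A *sweep* of an interval $R$, with error parameter $\eta\le\frac14$, divides $R$ into pieces from left to right. Each piece comes from one *attempt*. The attempt tests for heaviness the windows of lengths $2,4,8,\dots$ that start at the first unused line. Tests are independent and have error at most $\eta$.

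The attempt stops when a window is declared heavy or the next window does not fit in $R$. Its piece is the last window declared light, or a single line if there is none. An attempt tests at most four times the length of its piece, so a sweep tests total length at most $4|R|$.

*A sweep finds a long piece.* Let $y\subseteq R$ be light with $|y|\ge4$. Choose an integer $K\ge0$ with $|y|/8<2^K\le|y|/4$. We claim that, except with probability $\eta$, some piece of length at least $2^K$ meets $y$.

Call an attempt *inner* if the $2^K$ lines from its starting point lie in $y$. It *succeeds* if its piece has length at least $2^K$. Let $V$ be the total length of the pieces of inner attempts before the first successful one, or of all inner attempts if none succeeds.

Fix $1\le k\le K$. Whenever an inner attempt tests its window of length $2^k$, it goes on to succeed with conditional probability at least $(1-\eta)^{K-k+1}$. Up to and including the first success, the expected number of such tests is therefore at most $(1-\eta)^{-(K-k+1)}$. Each is wrongly answered "heavy" with probability at most $\eta$, and then leaves a piece of length $2^{k-1}$. Hence
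$$\mathbb EV\le\eta\sum_{k=1}^K\frac{2^{k-1}}{(1-\eta)^{K-k+1}}\le\frac{\eta\,2^K}{1-2\eta}\le2\eta\,2^K .$$
If no piece of length at least $2^K$ meets $y$, the pieces of inner attempts cover all of $y$ except fewer than $2^K$ lines at each end. Then $V\ge2\cdot2^K$, and Markov's inequality proves the claim.

*Repairing pieces.* A wrong verdict "light" can put all of $z$ in one piece, so we recurse. Let $\eta_d=2^{-d}/64$. At level $0$, sweep $x$. Sweeps at level $d$ use error $\eta_d$. After such a sweep, test each piece of length at least two once more, with error $\eta_d$, and sweep at level $d+1$ those now declared heavy. Let $\mathcal P$ consist of the pieces of all levels.

A piece passed to the next level has received two opposite verdicts, so one of its tests erred. The tests made for an interval $R$ at level $d$ have total length at most $5|R|$, and each errs with conditional probability at most $\eta_d$. The expected length passed on is thus at most $5\eta_d|R|\le|R|/2$.

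Level $d$ therefore has expected total length at most $n2^{-d}$. It follows that the recursion ends almost surely and that $\mathcal P$ has expected total length at most $2n$. The expected number of reads is $\sum_dO(n2^{-d}(d+1))=O(n)$.

*Success for $z$.* Suppose $z$ lies in an interval swept at level $d$, as it does for $d=0$. Apply the claim to its interior. Except with probability $\eta_d$, some piece $P$ meets $z$ and has $|P|>(|z|-2)/8\ge|z|/12$.

If $P$ does not contain $z$, it has an end inside $z$ and we are done. If it contains $z$, it is heavy, and except with probability $\eta_d$ it is swept at level $d+1$. Since the recursion ends, the total failure probability is at most $\sum_d2\eta_d=\frac1{16}$. ∎

*Proof of Theorem 12.* We show that $I'$ is easy. For a cut $\gamma$ and an integer $\lambda\ge1$, let $P^-$ and $P^+$ be the $\lambda$ lines before and after $\gamma$, shortened at the ends of $x$. Call the *probe* $(\gamma,\lambda)$ *positive* if
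$$[\operatorname{suf}(P^-)]\,[\operatorname{pre}(P^+)]\in I' .$$
By Lemma 14 a probe can be tested with error $\frac1{10}$ using $O(\lambda)$ reads. The product is the value of an interval of $x$, so a positive probe implies $[x]\in I'$.

Conversely, let $z$ be as in Lemma 15(b), let $\gamma$ be inside $z$, and let $\lambda\ge|z|$. The part of $z$ after $\gamma$ is light once its last line is removed. Hence $\operatorname{pre}(P^+)$ contains that whole part. Likewise $\operatorname{suf}(P^-)$ contains the part before $\gamma$, so the probe is positive. If $|z|=1$, every probe at the cut just before $z$ is positive.

Use the probes $(\gamma,5)$ for all cuts $\gamma$, and the probes $(\gamma,12|P|)$ for both ends $\gamma$ of each $P\in\mathcal P$. Their weights $\lambda$ have expected sum $O(n)$. If $[x]\in I'$, then by Lemma 16 one of them is positive with probability at least $\frac{15}{16}$.

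Compute the OR of the probes by Lemma 13, with error $\frac1{32}$. Compute $[\operatorname{pre}(x)]$ and $[\operatorname{suf}(x)]$, each with error $\frac1{64}$. Then answer as follows.

- If a probe is positive, report $[x]\in I'$.
- Otherwise, if $[\operatorname{pre}(x)]\notin I$, return this value, since then $\operatorname{pre}(x)=x$.
- Otherwise $[x]\in J$, and Lemma 15(a) gives its value.

The error is at most $\frac18$ and the expected cost is $O(n)$. Stopping at eight times that cost adds at most $\frac18$ to the error. So $I'$ is easy. After at most $|M|$ such steps we reach the empty ideal. ∎

### 2.5 A taxonomy of rules

The two remaining lower bounds are versions of the bounds for OR and parity in [2]. Appendix A proves them for our parser model.

**Proposition 17.** *Assume (P2), let $T$ be sufficiently large and let $\varepsilon\le\frac14$. For every $b$:*

*(a) if some query is non-constant, then $c(T,b,\varepsilon)=\Omega(\log\frac1\varepsilon)$;*

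*(b) if $M$ is not aperiodic, then $c(T,b,\varepsilon)=\Omega(\log\frac T\varepsilon)$.*

*Proof of Theorem 4.* For $M$ in DA, combine Theorem 7(a) and Proposition 17(a). For $M$ not aperiodic, Proposition 17(b) is matched by taking the majority of $O(\log\frac T\varepsilon)$ reads of each line.

Let $M$ be aperiodic and outside DA. Divide the log into segments of $b+1$ lines, the last possibly shorter. When the last line of a segment arrives, the others can all be in the archive. Evaluate the segment by Theorem 12 with error $\varepsilon/\lceil T/(b+1)\rceil$, and discard it. Multiplying the results gives the upper bound.

For the lower bound, put $\rho=\frac14$ and $m=2(b+1)$ in (2). If $T/(b+1)$ exceeds a large enough constant, then $N=\Theta(T/(b+1))$ and (2) is $\Omega(\log\frac{T}{(b+1)\varepsilon})$. Otherwise Proposition 17(a) already has this order. ∎

**Three ways to write a change window.** Take one key and one rank, with no groups and no leases. The window starts closed and the key starts without a grant. Each rule below has at most four states. The costs are at constant error.

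| Rule | Class | Calls per event |
|---|---|---|
| A write needs a grant and an open window, as in [1] | DA | $\Theta(1)$ |
| A write needs a grant, and grants and withdrawals count only if issued while the window is open | aperiodic, not DA | $\Theta\big(1+\log\frac T{b+1}\big)$ |
| As in the first row, but a single event toggles the window | not aperiodic | $\Theta(\log T)$ |

In the first row the answer depends only on the order of last occurrences, which gives (1).

In the second row, any word acts on the window as a constant or as the identity. Its second and third copies therefore start from the same window state. They act on the record by the same map, again a constant or the identity, so $[w]^3=[w]^2$. Condition (1) fails for $w=(\text{open},\text{close},\text{grant})$ and $y=(\text{open},\text{grant})$, since $[w]$ is idempotent, $w$ is denied and $wyw$ is approved.

In the third row, a grant followed by $n$ toggles is approved exactly when $n$ is odd.

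## 3 Related work

**Parsed filters.** Guo and Guo [1] introduce the access process and analyse a filter that parses each line once. They also bound memories that retain $b$ raw lines, for readers that see those lines without noise. Definition 3 combines their two resources, and Theorem 4 optimizes over all filters.

**Computing with noisy queries.** With a complete archive our model is the noisy decision tree of Feige, Raghavan, Peleg and Upfal [2], over a general alphabet. They prove that OR takes $\Theta(n)$ queries and parity $\Theta(n\log n)$. Reischuk and Schmeltz [3] show that non-adaptive algorithms lose a logarithmic factor, and Proposition 8 is an instance of that effect. Kenyon and King [4] treat bounded-width CNFs and DNFs, and Newman [5] gives linear protocols for linear-size formulas of bounded depth. Gu, Li and Xu prove lower bounds for functions of high influence [6] and for general Boolean functions [7].

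Giving an algorithm free information, as in Theorem 10, follows [2, 6], and asymmetric sequential tests appear in [6]. The lower bounds in these works allow any position to be queried again. They cannot give the middle case of Theorem 4, where unrestricted access costs only $O(T)$. We know of no earlier linear noisy-query bound for all star-free languages.

**Verification in a stream.** Assadi and Wang [14] find the most biased coin in a stream with an order-optimal number of tosses while storing one coin. Their algorithm amortizes expensive tests, as the age filter does. The cost calculation in Lemma 6(c) is the one behind Elias's interval coding [15].

**Classifying regular languages.** The closest result in form is the quantum query trichotomy of Aaronson, Grier and Schaeffer [8], in which star-free languages take $\tilde O(\sqrt n)$ queries. The decomposition into a prefix, a suffix and a forbidden factor in Lemma 15 is Schützenberger's [9], and [8] turns it into a query algorithm. That algorithm can afford logarithmic factors. Here a single factor $\log n$ would erase the gain, and Lemma 16 is what avoids it. The class DA also marks the limit of constant-depth circuits with linearly many wires for regular languages with a neutral letter [13].

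## 4 Discussion

**Choosing a design.** The class of a rule can be computed from its automaton before any log is seen. In DA, lines can be verified on arrival and thrown away. For the other aperiodic rules, a constant number of calls per event requires an archive holding a constant fraction of the log. For rules that count cyclically, an archive saves at most a constant factor. The window examples show that the wording of a policy can decide the class.

**Limits of the results.** The upper bounds need fresh errors on each call. A parser with greedy decoding repeats its mistakes, and [1] finds errors that follow wording templates. We have run no experiment on whether sampling or rewording gives enough independence. The lower bounds concern worst-case histories, so typical logs may be cheaper.

The constants depend on the rule, and the one in Theorem 12 compounds at each step of the induction. The upper bound for the middle class covers one query time, whereas the age filter answers at all times without further calls. Finally, Theorem 4 assumes a null event that changes nothing. Theorem 7(b) handles the leases of [1], but we do not classify all rules in which idle time matters.

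## References

[1] T. Guo and C. Guo. Agent memory as rate-limited filtering: explicit state outlasts long context beyond a reader-dependent horizon. arXiv:2611.02361, 2026.

[2] U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM J. Comput.* 23, 1994.

[3] R. Reischuk and B. Schmeltz. Reliable computation with noisy circuits and decision trees: a general $n\log n$ lower bound. *FOCS*, 1991.

[4] C. Kenyon and V. King. On Boolean decision trees with faulty nodes. *Random Structures & Algorithms* 5, 1994.

[5] I. Newman. Computing in fault tolerant broadcast networks and noisy decision trees. *Random Structures & Algorithms* 34, 2009.

[6] Y. Gu, X. Li and Y. Xu. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. arXiv:2502.04632, 2025.

[7] Y. Gu, X. Li and Y. Xu. A unified lower bound on the noisy query complexity of Boolean functions. arXiv:2606.11448, 2026.

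[8] S. Aaronson, D. Grier and L. Schaeffer. A quantum query complexity trichotomy for regular languages. *FOCS*, 2019. arXiv:1812.04219.

[9] M.-P. Schützenberger. On finite monoids having only trivial subgroups. *Information and Control* 8, 1965.

[10] M.-P. Schützenberger. Sur le produit de concaténation non ambigu. *Semigroup Forum* 13, 1976.

[11] V. Diekert, P. Gastin and M. Kufleitner. A survey on small fragments of first-order logic over finite words. *Int. J. Found. Comput. Sci.* 19, 2008.

[12] J.-É. Pin. *Varieties of Formal Languages.* Plenum, 1986.

[13] M. Koucký, P. Pudlák and D. Thérien. Bounded-depth circuits: separating wires from gates. *STOC*, 2005.

[14] S. Assadi and C. Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. *STOC*, 2020.

[15] P. Elias. Interval and recency rank source coding: two on-line adaptive variable-length schemes. *IEEE Trans. Inform. Theory* 33, 1987.

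## Appendix A. Proofs of the classical lower bounds

We again work with $D_\delta$.

*Proof of Proposition 17(a).* Since some $f_q$ is non-constant, there are a word $w$ and an event $a\ne\varnothing$ with $f_q(wa)\ne f_q(w)$. Run the filter on $w\varnothing^{T-|w|}$. Let $k_i$ count its calls on the $i$th padding line, and let $A$ be the event that it answers $f_q(w)$. Then $\mathbb P(A)\ge\frac34$.

If that line is replaced by $a$, the answer $f_q(w)$ becomes wrong, and the probability of each original transcript is multiplied by $\delta^{k_i}$. By Jensen's inequality conditional on $A$,
$$\varepsilon\ge\mathbb E[\mathbf 1_A\delta^{k_i}]\ge\tfrac34\,\delta^{\frac43\mathbb Ek_i}.$$
Hence $\mathbb Ek_i=\Omega(\log\frac1\varepsilon)$ for each of the $T-|w|$ padding lines. ∎

*Proof of Proposition 17(b).* There is a word $w$, without null letters, whose powers are eventually periodic in $M$ and not eventually constant. We can therefore choose $n_0,u,v,q$ such that
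$$F(n)=f_q(uw^{n_0+n}v),\qquad n\ge0,$$
is periodic with least period $r\ge2$. The values $F(n),\dots,F(n+r-1)$ determine $n$ modulo $r$.

Take $N=\lfloor(T-|u|-|v|)/|w|\rfloor-n_0-r=\Theta(T)$ independent blocks, each equal to $w$ or $\varnothing^{|w|}$ with equal probability. Let $X$ count the copies of $w$. For $0\le i<r$, run the filter on $uw^{n_0+i}$, followed by the blocks, $v$ and null padding. This computes $F(X+i)$ with error at most $\varepsilon$.

The majority of $k$ independent runs errs with probability at most $(4\varepsilon(1-\varepsilon))^{k/2}$, which is at most $\varepsilon^{k/10}$ for $\varepsilon\le\frac14$. So a number of runs depending only on $r$ finds $X$ modulo $r$ with error at most $\varepsilon/16$. Let $\bar n$ be the expected number of calls of this procedure. It suffices to show that $\bar n=\Omega(N\log\frac N\varepsilon)$.

Given the full transcript, the blocks are independent, because the likelihood factorizes over them. Call block $j$ *silent* if all $k_j$ calls on its lines returned $\varnothing$. A silent block equals $w$ with posterior probability $p_j=\delta^{k_j}/(1+\delta^{k_j})\le\frac12$. We may generate its indicator as a fair bit with probability $2p_j\ge\delta^{k_j}$, and as zero otherwise.

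If at least one fair bit is used, any guess for $X$ modulo $r$ is wrong with probability at least $\frac12$. The conditional error is therefore at least
$$\tfrac12\big(1-e^{-\sigma}\big)\ge\tfrac14\min\{1,\sigma\},\qquad \sigma=\sum_{j\text{ silent}}\delta^{k_j}.$$

With probability at least $\frac12$, at least $N/2$ blocks are null and hence silent. With probability at least $\frac34$, there are at most $4\bar n$ calls. Both hold with probability at least $\frac14$, and then Jensen's inequality gives $\sigma\ge\frac N2\delta^{8\bar n/N}$. Consequently
$$\frac\varepsilon{16}\ge\frac1{16}\min\Big\{1,\frac N2\,\delta^{8\bar n/N}\Big\}.$$
Since $\varepsilon<1$, this gives $\bar n\ge N\ln\big(N/(2\varepsilon)\big)/\big(8\ln(1/\delta)\big)$. ∎
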